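# Solving nonlinear monotone equations from the signs of the residual

Claude

*Autonomous unpublished manuscript*

**Abstract** Derivative-free projection methods for monotone equations use the residual $F(x)$. We show that the signs of its components are enough. Suppose that $F$ is monotone and Lipschitz on $\mathbb{R}^n$ and has a zero in a given box, within a known max-norm distance $R$ of the starting point. A projection method with long memory then finds a feasible point with $\|F(x)\|_1\le\epsilon LR$ from $\exp(O(\log^2(1/\epsilon)))$ sign vectors. Here $L$ is the sum of the max-norm Lipschitz constants of the components. The count does not depend on $n$, and the method stores $O(\log^3(1/\epsilon))$ vectors. For strongly monotone systems with condition number $\kappa$, it halves a known error bound with $\exp(O(\log^2(2n\kappa)))$ sign vectors. We also show that signs are weaker than values at high accuracy. In each fixed dimension $n$, the best deterministic method needs order $(\log\kappa)^n$ sign vectors to reduce the error bound by a factor $\kappa$, whereas order $\log\kappa$ values suffice.

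**Mathematics Subject Classification** 65H10 · 65K15 · 90C56 · 90C60

## 1 Introduction

Our subject is the constrained system

$$F(x)=0,\qquad x\in\Omega, \tag{1.1}$$

in which $\Omega\subseteq\mathbb{R}^n$ is closed and convex, and the continuous map $F:\mathbb{R}^n\to\mathbb{R}^n$ satisfies

$$(F(x)-F(y))^T(x-y)\ge0,\qquad\forall x,y\in\mathbb{R}^n. \tag{1.2}$$

We also treat the variational inequality

$$x^*\in\Omega,\qquad F(x^*)^T(x-x^*)\ge0,\quad\forall x\in\Omega, \tag{1.3}$$

which covers complementarity problems and equilibria of monotone games. An unsubscripted norm is Euclidean, and $P_\Omega$ is the projection onto $\Omega$.

Many methods for (1.1) descend from the hyperplane projection of Solodov and Svaiter [16]. Among them are the three-term conjugate gradient methods of Ahookhosh et al. [1] and of Koorapetse and Kaelo [10], which need no derivatives and little storage. In [10], a line search produces a point $z_k$, and the next iterate is

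$$x_{k+1}=P_\Omega\left[x_k-\frac{F(z_k)^T(x_k-z_k)}{\|F(z_k)\|^2}F(z_k)\right]. \tag{1.4}$$

Neither (1.4) nor the acceptance test of that line search changes when $F(z_k)$ is multiplied by a positive number. Problem (1.1) has a much larger invariance, since each equation may be multiplied by its own positive function of $x$. For instance, the first test problem of [10], $e^{x_i}-1=0$, is the system $x_i=0$ rescaled in this way. Such rescaling can destroy (1.2), and with it the separating hyperplane in (1.4). The only part of the residual that survives is

$$\operatorname{sgn}F(x)\in\{-1,0,1\}^n.$$

This is also all that is observed when a market reports only shortage or surplus, or a player reports only a preferred direction. We ask whether it is enough to solve large monotone systems.

For gradients, sign descent is analysed through the decrease of the objective [4], but a monotone map need not have an objective. Generalized bisection methods use signs alone [17]. Without further structure, however, root finding needs exponentially many evaluations in $n$ [6]. Bisection-type results exist under coordinatewise order conditions [8] and for special classes of minimization problems [2], and these hypotheses differ from (1.2).

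A sign vector is also a best response over a cube. Best-response dynamics converge for monotone games in continuous time [7]. Their discrete version, fictitious play, converges for zero-sum matrix games [14], but its classical iteration bound is exponential in the dimension [15]. Under adversarial tie-breaking that dependence is real [5]. We know of no earlier bound for general monotone Lipschitz systems that uses signs alone and is subexponential in $n$.

We prove the following.

* If $\Omega$ is a box and a bound on the distance to a solution is known, a sign method solves (1.3) for every continuous monotone $F$ (Theorem 3.5). For Lipschitz $F$ it solves (1.1) to relative $\ell^1$ accuracy $\epsilon$ in $\exp(O(\log^2(1/\epsilon)))$ iterations, in every dimension (Theorem 3.6).
* For strongly monotone Lipschitz $F$, any closed convex $\Omega$ and a known distance bound, restarting solves (1.1) at a linear rate. The cost per halving is quasi-polynomial in $n$ and the condition number $\kappa$ (Theorem 3.7).
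* No deterministic sign method is polynomial in $n$ and $\log\kappa$. In fixed dimension, nested bisection is optimal up to a constant for reducing the error bound by a factor $\kappa$ (Theorem 4.3).

Section 2 derives the method and Sect. 3 analyses it. Section 4 constructs the worst-case problems, and Sect. 5 concludes.

## 2 Motivation and algorithm

A sign vector excludes only an orthant from the search for $x^*$, so we cannot argue with one separating hyperplane per step. Instead we apply (1.2) to all pairs of iterates at once.

Let $S$ be the shift $(Sz)_k=z_{k-1}$ on sequences indexed by $\mathbb{Z}$. For weights $a_j\ge0$ with sum $1-\delta<1$, put

$$A=I-\sum_{j\ge1}a_jS^j,\qquad A^*=I-\sum_{j\ge1}a_jS^{-j}.$$

For finitely supported vector sequences $r$ and $z$, expansion gives

$$\sum_k r_k^T\big((A+A^*)z\big)_k=2\delta\sum_k r_k^Tz_k+\sum_{j\ge1}a_j\sum_k(r_k-r_{k-j})^T(z_k-z_{k-j}). \tag{2.1}$$

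If $z_k$ are errors and $r_k$ the corresponding residuals, the right-hand side is nonnegative. Inequalities of this kind underlie the stability multipliers of Zames and Falb [18]. If $((A+A^*)z)_k$ always had signs opposite to those of $r_k$, the residuals would have to vanish.

An algorithm can prescribe $(Az)_k$, which involves only the past. It cannot prescribe $(A^*z)_k$. We therefore want $A^*$ to act almost like $A$, and we take a fractional difference (see [11]) of very small order $\beta$:

$$A=(I-\rho S)^\beta,\qquad\text{that is,}\qquad\sum_{j\ge1}a_j\zeta^j=1-(1-\rho\zeta)^\beta. \tag{2.2}$$

Then $A^*=e^{\beta H}A$, where $H$ is a damped Hilbert transform. The Hilbert transform of a bounded sequence is rarely large, so each coordinate has the desired sign at nearly all times.

Given a radius $R>0$ and an integer $p\ge2$, we set

$$\delta=2^{-p},\quad\beta=\frac1{24p},\quad M=2^{24p^2},\quad\rho=1-\frac1M,\quad h=4\delta R,\quad K=2^{25p^2}. \tag{2.3}$$

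Note that $(1-\rho)^\beta=\delta$ and $M\le\delta K$. From (2.2),

$$a_j>0,\qquad\sum_j a_j=1-\delta,\qquad\sum_j ja_j=\beta\rho(1-\rho)^{\beta-1}\le\beta\delta M. \tag{2.4}$$

To avoid storing the history, we replace $(a_j)$ by a mixture of $N=24p^2(p+3)$ geometric sequences. Their ratios $\lambda_l$ and weights $\theta_l$ come from Lemma 3.2 and depend only on $p$.

**Algorithm 1** Sign projection method with long memory

1. Given $x_0\in\Omega$, $R$ and $p$, set $e^l=x_0$ for $l=1,\dots,N$.
2. **for** $k=1,\dots,K$ **do**
3. Compute $w_k=\delta x_0+\sum_l\theta_le^l$.
4. Observe $s_k=\operatorname{sgn}F(w_k)$.
5. Compute $x_k=P_\Omega[w_k-hs_k]$.
6. Replace each $e^l$ by $\lambda_le^l+(1-\lambda_l)x_k$.
7. **end for**
8. Return $\bar x=K^{-1}\sum_{k=1}^Kx_k$.

When $\Omega$ is a box, an iteration costs $O(np^3)$ operations, and coordinate $i$ uses only the signs of $F_i$.

## 3 Global convergence of the sign projection method

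We work under the following hypotheses.

**Assumption 3.1**

A1. $\Omega$ is a box, that is, a product of closed and possibly unbounded intervals.

A2. $F$ is continuous and monotone.

A3. Problem (1.3) has a solution $x^*$ with $\|x_0-x^*\|_\infty\le R$.

For $x\in\Omega$ we define the residual $r(x)$ componentwise. Put $r_i(x)=0$ if $x_i$ is at its lower bound and $F_i(x)\ge0$, or at its upper bound and $F_i(x)\le0$. Otherwise put $r_i(x)=F_i(x)$. The vector $r(x)-F(x)$ lies in the normal cone of $\Omega$ at $x$. Hence $r$ is monotone on $\Omega$, and it vanishes exactly at the solutions of (1.3). Let

$$X=\{x\in\Omega:\|x-x_0\|_\infty\le4R\},\qquad B=\sum_{i=1}^n\max_{x\in X}|F_i(x)|.$$

The first lemma uses the dyadic Gaussian quadrature familiar from the fast evaluation of fractional derivatives [9].

**Lemma 3.2** *There are $\lambda_l\in(0,1)$ and $\theta_l>0$, $l=1,\dots,N$, with $\sum_l\theta_l=1-\delta$, such that $\tilde a_j=\sum_l\theta_l(1-\lambda_l)\lambda_l^{j-1}$ satisfies*

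$$\sum_{j\ge1}|\tilde a_j-a_j|\le\delta/4. \tag{3.1}$$

*Proof* The beta integral for the binomial coefficients in (2.2) gives

$$a_j=\int_0^\rho(1-\lambda)\lambda^{j-1}\,d\nu(\lambda),\qquad d\nu=\frac{\sin\pi\beta}{\pi}\,\frac{(\rho-\lambda)^\beta}{\lambda^\beta(1-\lambda)}\,d\lambda.$$

Summing over $j$ shows that $\nu$ has mass $1-\delta$. Split $[0,\rho]$ into the intervals $J=[1-2t,1-t]$ with $t=2^{-1},\dots,2^{-24p^2}$. On each, take the Gaussian rule for $\nu$ with $d=p+3$ nodes. Its nodes are interior, its weights are positive with sum $\nu(J)$, and it is exact up to degree $2d-1$.

The $\ell^1$-valued function $\lambda\mapsto((1-\lambda)\lambda^{j-1})_{j\ge1}$ is analytic in the unit disc, with norm $|1-\lambda|/(1-|\lambda|)$. This norm is at most $5$ on the disc of radius $t$ about the midpoint of $J$. By Cauchy's estimates, the Taylor polynomial of degree $2d-1$ has error at most $10\cdot4^{-d}$ on $J$. The quadrature error on $J$ is therefore at most $20\cdot4^{-d}\nu(J)$. Summing over $J$ gives (3.1). □

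**Lemma 3.3** *Let $H=\sum_{j\ge1}\rho^j(S^j-S^{-j})/j$. Then $A^*=e^{\beta H}A$ on bounded sequences. If $b$ is a real sequence supported in $\{1,\dots,K\}$ with $|b_k|\le5/4$, then $v=(e^{\beta H}-I)b$ satisfies*

$$\sum_k\left(|v_k|-\tfrac12\right)_+\le\tfrac12\delta K. \tag{3.2}$$

*Proof* All these operators are convolutions with summable kernels, so they commute. The identity follows from $A=\exp(-\beta\sum_j\rho^jS^j/j)$ and the corresponding formula for $A^*$.

For $p\ge2$, the discrete Hilbert transform $H_0=\sum_{j\ne0}S^j/j$ has norm $\pi\cot(\pi/(2p))\le2p$ on $\ell^p(\mathbb{Z})$ [3]. Since

$$\cos((k-l)t)=\cos kt\cos lt+\sin kt\sin lt,$$

convolution with $\cos(jt)/j$ has norm at most $4p$. The number $\rho^{|j|}$ is the mean of $\cos jt$ against the Poisson kernel, so $H$ also has norm at most $4p$. Consequently

$$\|v\|_{\ell^p}\le(e^{1/6}-1)\|b\|_{\ell^p}\le\tfrac15\cdot\tfrac54K^{1/p}=\tfrac14K^{1/p}.$$

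Now sum the inequality $(|v_k|-\frac12)_+\le\frac12(2|v_k|)^p$ and recall that $2^{-p}=\delta$. □

To allow for inexact observations, from now on we let $s_k=\operatorname{sgn}f_k$ for arbitrary vectors $f_k$. We write

$$\varepsilon_k=\|F(x_k)-f_k\|_1.$$

Algorithm 1 as stated has $f_k=F(w_k)$.

**Lemma 3.4** *Under A1, the points $w_k$ and $x_k$ lie in $X$. The vector $u_k=(x_k-w_k)/h$ satisfies $\|u_k\|_\infty\le1$ and*

$$r(x_k)^Tu_k\le-\|r(x_k)\|_1+2\varepsilon_k. \tag{3.3}$$

*Proof* Unrolling Step 6 gives

$$w_k-x_0=\sum_{j=1}^{k-1}\tilde a_j(x_{k-j}-x_0). \tag{3.4}$$

By induction, $w_k\in\Omega$ and $\|w_k-x_0\|_\infty\le4(1-\delta)R$. Projection onto a box acts coordinatewise, so $\|x_k-w_k\|_\infty\le h=4\delta R$. Thus $x_k\in X$.

For (3.3), fix a coordinate. Let $\phi$, $f$, $r$ and $u$ be the corresponding components of $F(x_k)$, $f_k$, $r(x_k)$ and $u_k$.

*Case I* If $\phi f\le0$, then $ru+|r|\le2|r|\le2|\phi|\le2|\phi-f|$.

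*Case II* If $\phi f>0$, assume by symmetry that both are positive. Either $u=-1$ and $r=\phi$, or the step ends at the lower bound and $r=0$. In both situations $ru+|r|=0$.

Adding over the coordinates proves (3.3). □

**Theorem 3.5** *Under Assumption 3.1,*

$$\frac1K\sum_{k=1}^K\|r(x_k)\|_1\le\frac8K\sum_{k=1}^K\varepsilon_k+2\delta B. \tag{3.5}$$

*With exact signs, the right-hand side tends to zero as $p\to\infty$, and so does the distance from $\bar x$ to the solution set of (1.3).*

*Proof* Let $\mathcal I=\{1,\dots,K\}$. Put $r_k=r(x_k)$ and $z_k=x_k-x^*$ on $\mathcal I$, and $r_k=z_k=0$ elsewhere. Since $r$ is monotone and $r(x^*)=0$, identity (2.1) yields

$$\sum_{k\in\mathcal I}r_k^T\big((A+A^*)z\big)_k\ge0. \tag{3.6}$$

Define $y_k=0$ for $k\le0$, $y_k=x_k-x_0$ on $\mathcal I$, and $y_k=\sum_ja_jy_{k-j}$ for $k>K$. Then $\|y_k\|_\infty\le4R$ for all $k$, and $b=h^{-1}Ay$ is supported in $\mathcal I$. By (3.4) and (3.1), for $k\in\mathcal I$,

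$$\|b_k-u_k\|_\infty=\frac1h\Big\|\sum_j(\tilde a_j-a_j)y_{k-j}\Big\|_\infty\le\frac14. \tag{3.7}$$

Lemma 3.3 therefore applies to each coordinate of $b$. With $v=(e^{\beta H}-I)b$, it gives $(A+A^*)y=h(2b+v)$.

Let $c=x_0-x^*$. The sequence $z$ is obtained from $y+c$ by deleting the terms outside $\mathcal I$, and $A+A^*$ multiplies constant sequences by $2\delta$. Hence, for $k\in\mathcal I$,

$$\frac1h\big((A+A^*)z\big)_k=2b_k+v_k+\frac{c}{2R}+q_k,\qquad q_k=\frac1h\sum_{l\notin\mathcal I}a_{|k-l|}(y_l+c). \tag{3.8}$$

Write $W=\sum_k\|r_k\|_1$. We estimate the four terms of (3.8) against $r_k$. By (3.3) and (3.7),

$$\sum_k2r_k^Tb_k\le-\tfrac32W+4\sum_k\varepsilon_k.$$

The $i$th component of $r_k$ is bounded by $\max_X|F_i|$. Applying (3.2) in each coordinate gives

$$\sum_kr_k^Tv_k\le\tfrac12W+\tfrac12\delta KB.$$

The third term contributes at most $\frac12W$, because $\|c\|_\infty\le R$. For the last term, at most $2j$ pairs $k\in\mathcal I$, $l\notin\mathcal I$ have $|k-l|=j$. So (2.4) gives

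$$\sum_kr_k^Tq_k\le B\,\frac{5R}{h}\,2\beta\delta M=\tfrac52\beta MB\le\tfrac12\delta KB.$$

Substituting in (3.6), we find

$$0\le-\tfrac12W+4\sum_k\varepsilon_k+\delta KB,$$

which is (3.5).

With exact signs, $\max_k\varepsilon_k\to0$ as $p\to\infty$, since $\|x_k-w_k\|_\infty\le h$ and $F$ is uniformly continuous on $X$. For any $x\in\Omega$,

$$F(x)^T(\bar x-x)\le\frac1K\sum_kF(x_k)^T(x_k-x)\le\frac1K\sum_kr_k^T(x_k-x)\longrightarrow0.$$

Every cluster point $\hat x$ of the outputs thus satisfies $F(x)^T(\hat x-x)\le0$ on $\Omega$. Letting $x$ tend to $\hat x$ along segments shows that $\hat x$ solves (1.3). The outputs lie in the compact set $X$, so the last assertion follows. □

A solution of (1.3) on the boundary of $\Omega$ need not be a zero of $F$. To solve (1.1) we enlarge the box slightly.

**Theorem 3.6** *Suppose that A1 and A2 hold, that (1.1) has a solution $x^*$ with $\|x_0-x^*\|_\infty\le R$, and that*

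$$|F_i(x)-F_i(y)|\le L_i\|x-y\|_\infty\quad\forall x,y\in\mathbb{R}^n,\qquad L=\sum_iL_i.$$

*Let $0<\epsilon\le1/2$, $t=\epsilon R/4$ and $p=\lceil\log_2(10^5\epsilon^{-3})\rceil$. Run Algorithm 1 with exact signs on the box $\Omega+[-t,t]^n$. Then*

$$\|F(P_\Omega[\bar x])\|_1\le\epsilon LR.$$

*The run uses $\exp(O(\log^2(1/\epsilon)))$ sign vectors and stores $O(\log^3(1/\epsilon))$ vectors. The implied constants are absolute, and the $L_i$ need not be known.*

*Proof* The point $x^*$ solves (1.3) on the larger box. We have $\varepsilon_k\le Lh$ and $B\le5LR$, so (3.5) gives

$$\frac1K\sum_k\|r(x_k)\|_1\le42\,\delta LR. \tag{3.9}$$

The vector $\nu_k=r(x_k)-F(x_k)$ is normal at $x_k$ to the larger box, which contains $x^*+t\operatorname{sgn}\nu_k$. Therefore

$$0\le F(x_k)^T(x_k-x^*)\le5R\|r(x_k)\|_1-t\|\nu_k\|_1.$$

It follows that $\|F(x_k)\|_1\le(6R/t)\|r(x_k)\|_1$.

Take $x=\bar x-t\operatorname{sgn}F(\bar x)$, so that $\|x_k-x\|_\infty\le9R$. By Lipschitz continuity, monotonicity and (3.9),

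$$t\big(\|F(\bar x)\|_1-Lt\big)\le F(x)^T(\bar x-x)\le\frac1K\sum_kF(x_k)^T(x_k-x)\le9R\cdot\frac{6R}{t}\cdot42\,\delta LR.$$

Projection onto $\Omega$ moves each coordinate of $\bar x$ by at most $t$. Hence

$$\|F(P_\Omega[\bar x])\|_1\le2Lt+36288\,\delta\epsilon^{-2}LR\le\epsilon LR.$$

The counts follow from $K=2^{25p^2}$ and $N=O(p^3)$. □

For example, if all $L_i\le\ell$, the mean absolute residual per equation is at most $\epsilon\ell R$, however large the system is.

**Theorem 3.7** *Let $F$ be $\mu$-strongly monotone and $\kappa\mu$-Lipschitz on $\mathbb{R}^n$ in the Euclidean norm. Let its zero $x^*$ lie in a closed convex set $\Omega$, and suppose that $\kappa$ and a bound $R\ge\|x_0-x^*\|$ are known. For $0<\epsilon\le1/2$, a point $x\in\Omega$ with $\|x-x^*\|\le\epsilon R$ can be computed from*

$$\exp\big(O(\log^2(2n\kappa))\big)\log(1/\epsilon)$$

*sign vectors, storing $O(\log^3(2n\kappa))$ vectors.*

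*Proof* Run Algorithm 1 on the box $\mathbb{R}^n$ with $p=\lceil\log_2(84n^{3/2}\kappa)\rceil$. Here $r=F$, and (3.9) holds with $L=n^{3/2}\kappa\mu$. Since $\mu\|x_k-x^*\|\le\|F(x_k)\|_1$, we obtain

$$\|\bar x-x^*\|\le42\,\delta n^{3/2}\kappa R\le R/2.$$

Restart from $\bar x$ with radius $R/2$. After $\lceil\log_2(1/\epsilon)\rceil$ runs, project onto $\Omega$. □

The iterates depend on $F$ only through its signs. These theorems therefore also apply when the observed equations are $\omega_i(x)F_i(x)=0$ with unknown positive functions $\omega_i$, the residual being measured by $F$.

## 4 Worst-case problems

We now determine the cost of high accuracy in fixed dimension. The notation in this section is independent of (2.3).

A *sign method* chooses points adaptively and deterministically, observes $\operatorname{sgn}F$ at each, and returns a point. Consider the $1$-strongly monotone, $\kappa$-Lipschitz maps on $\mathbb{R}^n$ whose zero satisfies $\|x^*\|\le1$. Let $T_n(\kappa)$ be the least number of observations with which a sign method guarantees $\|x-x^*\|\le1/\kappa$ on this class.

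With values of $F$, the ellipsoid method (see [12]) does this in $O(n^2\log\kappa)$ evaluations, because the cut at $x$ retains the ball of radius $\|x-x^*\|/\kappa$ about $x^*$.

Our lower bound has two parts. First we mix the components of a map $g$ so that a large component hides all later ones. Then a resisting oracle, in the sense of [13], forces each component to be solved afresh many times. Put

$$D_j=\{g\in\mathbb{R}^n:\ |g_j|\ge\tfrac12,\ \ |g_k|\le3\ \text{ for all }k>j\}.$$

**Lemma 4.1** *For each $n$ there are an orthogonal matrix $U$ and a constant $C_n\ge1$ with the following property. Let $0<\vartheta\le1/C_n$, $\sigma_1=1$, $\sigma_{j+1}=\vartheta\sigma_j^2$ and $Q=U\operatorname{diag}(\sigma_j)$. Then there is a $C_n\vartheta$-Lipschitz map $E:\mathbb{R}^n\to\mathbb{R}^n$ with $E(0)=0$ such that, on each $D_j$, the vector $\operatorname{sgn}Q(g+E(g))$ depends only on $g_1,\dots,g_j$.*

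*Proof* All constants in this proof depend only on $n$. Choose $U$ with every minor nonzero. This is possible because each minor is a nontrivial analytic function on the connected manifold $SO(n)$.

Take Lipschitz functions $\phi,\psi:\mathbb{R}\to[0,1]$ such that

* $\phi(t)=0$ for $|t|\le1/4$ and $\phi(t)=1$ for $|t|\ge1/2$;
* $\psi(t)=1$ for $|t|\le3$ and $\psi(t)=0$ for $|t|\ge4$.

Define

$$\chi_j=\phi(g_j)\prod_{k>j}\psi(g_k),\qquad g^{[j]}_k=g_k\prod_{j\le i<k}(1-\chi_i).$$

Then $g^{[n]}=g$, and on $D_j$ the vector $g^{[1]}$ depends only on $g_1,\dots,g_j$. The difference $g^{[j+1]}-g^{[j]}$ has entries $0$ for $k\le j$ and $\chi_jg_k^{[j+1]}$ for $k>j$. It is bounded and Lipschitz, with constants $O(1)$.

We construct $O(\vartheta)$-Lipschitz maps $E^{[j]}$ that vanish at $0$ and have nonzero entries only in positions below $j$. They will be such that $G^{[j]}=Q(g^{[j]}+E^{[j]})$ has the same signs as $Qg^{[1]}$. We start with $E^{[1]}=0$, and $E=E^{[n]}$ will prove the lemma.

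Suppose $E^{[j]}$ is given, with $j<n$, and consider a point where $\chi_j>0$. The coefficient of $G^{[j]}$ along column $j$ of $U$ has modulus at least $\sigma_j/4$. The later coefficients have modulus at most $4\vartheta\sigma_j$. Any $j$ rows of the first $j$ columns of $U$ form an invertible matrix. Hence, for small $\vartheta$ and some constant $c>0$, fewer than $j$ entries of $G^{[j]}$ have modulus below $2c\sigma_j$.

Let $V$ consist of the last $n-j$ columns of $U$. Let $\Phi$ be diagonal with entries

$$\Phi_{ii}=\min\big\{1,\ \big(|G_i^{[j]}|/(c\sigma_j)-1\big)_+\big\}.$$

At least $n-j$ of them equal $1$, so $\|(V^T\Phi V)^{-1}\|=O(1)$. Set

$$d=V^TQ(g^{[j+1]}-g^{[j]}),\qquad e=\Phi V(V^T\Phi V)^{-1}d.$$

Where $\chi_j=0$ we have $d=0$, and there we set $e=0$. Define $G^{[j+1]}=G^{[j]}+e$.

The size and Lipschitz constant of $d$ are $O(\sigma_{j+1})$. Thus $\|e\|<c\sigma_j$ for small $\vartheta$. Since $e_i=0$ unless $|G_i^{[j]}|>c\sigma_j$, no sign changes.

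The map $\Phi$ is $O(1/\sigma_j)$-Lipschitz, so $e$ is $O(\sigma_{j+1}/\sigma_j)$-Lipschitz on $\{\chi_j>0\}$. The bound $\|e\|=O(\|d\|)$ extends this to all pairs of points.

Finally, $V^Te=d$. So $E^{[j+1]}-E^{[j]}$ has entries $(U^Te)_i/\sigma_i$ for $i\le j$, and zero entries for $i>j$. It vanishes at $0$, and its Lipschitz constant is $O(\sigma_{j+1}/\sigma_j^2)=O(\vartheta)$. □

Next let $b$ be an integer, large enough that $\tau=8^{-b}$ satisfies $8bn\tau<1$. Starting from $\varrho_n=\tau$, define for $j=n,\dots,1$

$$\alpha_j=\tau^2\varrho_j^2,\qquad m_j=\tau\alpha_j/4,\qquad\varrho_{j-1}=\tau m_j.$$

Write $y_{>j}=(y_{j+1},\dots,y_n)$. We call functions $\gamma_j:\mathbb{R}^{n-j}\to[-\alpha_j,\alpha_j]$ *admissible* if each $\gamma_j$ is $(\alpha_j/\varrho_j)$-Lipschitz. In particular, $\gamma_n$ is a constant. Such functions define

$$t_j(y)=y_j-\gamma_j(y_{>j}),\qquad g_j(y)=y_j+P_{[-1,1]}\big[t_j(y)/m_j\big]. \tag{4.1}$$

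**Lemma 4.2** *For admissible $\gamma_j$, the map $g$ is $\frac12$-strongly monotone and $\Lambda$-Lipschitz, where $\Lambda=3n/m_1$.*

*Suppose a deterministic rule queries fewer than $b^n$ points $y$, and after each query is told an index $j$ and the values $g_1(y),\dots,g_j(y)$. The indices and the admissible functions can be chosen so that all answers are correct and $g(y)\in D_j$ at every query.*

*Proof* The Lipschitz bound is immediate. Let $c_j$ be the last term in (4.1), and let $\Delta$ denote differences between two points. Since $\Delta c_j\,\Delta t_j\ge m_j(\Delta c_j)^2$,

$$\Delta c_j\,\Delta y_j\ge m_j(\Delta c_j)^2-|\Delta c_j||\Delta\gamma_j|\ge-\frac{(\Delta\gamma_j)^2}{4m_j}\ge-\tau\|\Delta y\|^2.$$

Summing over $j$ proves strong monotonicity.

*The oracle.* Initially every $\gamma_j$ is zero. On each level $j$ we keep a list of marked queries, each with a positive integer rank. Distances on level $j$ are measured in the coordinates $y_{>j}$, and the largest rank in an empty set is $0$.

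If $\|y\|_\infty>2$, let $k$ be the last index with $|y_k|>2$. Give $y$ an *auxiliary* mark of rank $b+1$ on every level below $k$, and report the index $k$.

Otherwise, process the levels $j=1,2,\dots$ in order. On level $j$, let $\ell$ be the largest rank within distance $\varrho_j$ of $y$.

*Case I* If $\ell>b$, the query *passes* level $j$.

*Case II* If $\ell\le b$ and $|t_j(y)|\ge8^{-\ell}\alpha_j$, stop and report $j$.

*Case III* Otherwise give $y$ a *regular* mark. Its rank $\ell'$ is one more than the largest rank within distance $2\varrho_j$. If $\ell'>b$, the query passes level $j$. If $\ell'\le b$, add to $\gamma_j$ the tent

$$\pm2\cdot8^{-\ell'}\alpha_j\big(1-\|\cdot-y_{>j}\|/\varrho_j\big)_+,$$

with the sign that makes $|t_j(y)|\ge2\cdot8^{-\ell'}\alpha_j$. Then stop and report $j$.

The reported values are computed from the current functions $\gamma_j$.

*Consistency.* Tents of equal rank have disjoint supports, so the $\gamma_j$ remain admissible.

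Suppose that at some moment $\ell$ is the largest rank within $\varrho_j$ of $y$. Later tents that are nonzero at $y_{>j}$ have distinct ranks greater than $\ell$. They change $t_j(y)$ by at most $\frac27 8^{-\ell}\alpha_j$ in total, and not at all if $\ell>b$.

Thus $g_j(y)$ is final on every level that $y$ passes or on which it receives an auxiliary mark. On the reported level, $t_j(y)$ keeps its sign and has modulus at least $m_j$ from then on. So $g_j(y)$ is final there too, and $|g_j(y)|\ge1-\alpha_j$. All later coordinates satisfy $|y_k|\le2$, which gives $g(y)\in D_j$.

It remains to prove that no query passes level $n$.

*Separation.* Any two regular marks on level $j$ are more than $m_j$ apart in the coordinates $(y_j,\dots,y_n)$. Suppose not. Let $y$ be the later mark and $\ell_0$ the rank of the earlier one. When $y$ was processed, $\ell_0\le\ell\le b$. As $t_j$ is $2$-Lipschitz in these coordinates,

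$$|t_j(y)|\ge\tfrac{12}7\,8^{-\ell_0}\alpha_j-2m_j\ge8^{-\ell_0}\alpha_j\ge8^{-\ell}\alpha_j.$$

Case II would then have applied, a contradiction.

*Counting.* We prove the following by induction on $j$. If $y$ passes level $j$ and $|y_k|\le1-j/n$ for all $k>j$, then at least $b^j$ queries $y'$, up to and including $y$, satisfy

$$\|y'_{>j}-y_{>j}\|\le4b\varrho_j.$$

Every query is deemed to pass level $0$, where the claim is trivial.

For $j\ge1$, there is a mark of rank greater than $b$ within $\varrho_j$ of $y$. No mark within $2b\varrho_j\le1/n$ of $y$ is auxiliary, since an auxiliary mark has a later coordinate of modulus above $2$. A regular mark of rank at least $2$ has an earlier mark, of rank one less, within $2\varrho_j$. Following these predecessors, we find $b$ regular marks within $2b\varrho_j$ of $y$.

Each of these marks passed level $j-1$. Its $j$th coordinate has modulus at most $2\alpha_j\le1/n$, and its later coordinates have modulus at most $1-(j-1)/n$. The induction hypothesis attaches $b^{j-1}$ queries to each mark. These families are disjoint by separation, since $8b\varrho_{j-1}<m_j$. They lie within $2b\varrho_j+4b\varrho_{j-1}\le4b\varrho_j$ of $y$, which proves the claim.

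Passing level $n$ therefore requires at least $b^n$ queries. □

**Theorem 4.3** *There is an absolute constant $C$, and for each $n$ there are $c_n>0$ and $\kappa_n$, such that*

$$c_n(\log\kappa)^n\le T_n(\kappa)\le(Cn\log\kappa)^n,\qquad\forall\kappa\ge\kappa_n.$$

*In particular, $T_n(\kappa)$ is not bounded by any polynomial in $n$ and $\log\kappa$.*

*Proof* For the lower bound, apply Lemma 4.1 with $\vartheta=1/(4C_n\Lambda)$. The map $y\mapsto g(y)+E(g(y))$ is then $\frac14$-strongly monotone and $2\Lambda$-Lipschitz. Its zero is the zero $y^*$ of $g$, and $\|y^*\|_\infty\le1$ by (4.1). With $R_0=\sqrt n/\sigma_n$, define

$$F(x)=\frac4{R_0\sigma_n^2}\,Q\big(g(y)+E(g(y))\big),\qquad y=R_0Q^Tx.$$

This map is $1$-strongly monotone and $8\Lambda\sigma_n^{-2}$-Lipschitz, and its zero has norm at most $1$.

The objects $Q$, $E$ and $R_0$ do not depend on the $\gamma_j$. By Lemma 4.1, each answer in Lemma 4.2 therefore determines $\operatorname{sgn}F(x)$. Run a sign method with at most $b^n-2$ observations against that oracle, and treat its output $x$ as one more query. Then $\|g(y)\|\ge1/2$ at the output, so

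$$\|x-x^*\|\ge\frac1{2\Lambda R_0}.$$

Both $8\Lambda\sigma_n^{-2}$ and $2\Lambda R_0$ are less than $2^{C_n'b}$ for a constant $C_n'$. Taking $b=\lfloor(\log_2\kappa)/C_n'\rfloor$ gives $T_n(\kappa)\ge b^n-1$ for large $\kappa$.

The upper bound is attained by classical nested bisection. Suppose $\|x^*\|\le R$ and accuracy $\epsilon\le R$ is wanted. Fix the last variable at $t\in[-R,R]$. The first $n-1$ equations form a $1$-strongly monotone, $\kappa$-Lipschitz system. Its zero $\xi(t)$ is $\kappa$-Lipschitz in $t$, so $\|\xi(t)\|\le3\kappa R$. Moreover, $t\mapsto F_n(\xi(t),t)$ is $1$-strongly monotone.

Compute $\xi(t)$ recursively to accuracy $\eta=\epsilon/(5\kappa^2)$. The observed sign of $F_n$ then equals that of $t-x_n^*$ whenever $|t-x_n^*|>\kappa\eta$. Bisection keeps $x_n^*$ within $\kappa\eta$ of the current interval. After $\lceil\log_2(2R/\eta)\rceil$ steps we have $|t-x_n^*|\le2\kappa\eta$. One more recursive call gives a point with error at most $\eta+2\kappa\eta(1+\kappa)\le\epsilon$.

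The ratio $R/\epsilon$ starts at $\kappa$ and grows by a factor $15\kappa^3$ per level. Each of the $n$ levels therefore multiplies the cost by $O(n\log\kappa)$. □

## 5 Conclusion

The signs of the residual suffice to solve box-constrained monotone Lipschitz equations, given a bound on the distance to a solution. For the relative $\ell^1$ accuracy of Theorem 3.6, the number of iterations is quasi-polynomial in $1/\epsilon$ and independent of the dimension. At high accuracy, deterministic sign methods cannot match methods that use values, and in fixed dimension nested bisection has the optimal order.

These are complexity results. The constants in (2.3) are far too large for computation, and we report no numerical experiments. We have not determined whether the quasi-polynomial bounds of Theorems 3.6 and 3.7 can be made polynomial, or whether Theorem 4.3 extends to randomized methods.
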